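\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Nm}[1]{\Bigl\lVert #1\Bigr\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\qp}{qp}
\DeclareMathOperator{\diag}{diag}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1:} }{\hfill$\Box$\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Deterministic Measurement Matrices for Group Sparsity:\\
Attaining the Marchenko--Pastur Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for the recovery of group sparse vectors rest on the group
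restricted isometry property (GRIP), which is usually obtained by drawing
the measurement matrix at random. On a single support of size $k$, the
singular values of a Gaussian matrix with $m$ rows fill the Marchenko--Pastur
interval $[1-\sqrt{k/m},\,1+\sqrt{k/m}]$. In this paper we give a
deterministic polynomial-time construction whose singular values lie within
$\eps$ of this interval on \emph{every} group $k$-sparse support. The groups
may have unequal sizes. They must be large, but only quasipolynomially so in
the number of active groups and the logarithm of the total number of groups.
In particular, GRIP with constant $\delta$ is achieved with $4k/\delta^2$
rows, and with some constant below one as soon as $m/k$ is any fixed number
larger than one. We also show that, in the undersampled regime, no tight
frame can improve either end of the interval. The construction applies more
generally to wide matrices of low rank.
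\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing aims to reconstruct a structured vector $x\in\R^n$ from
$m\ll n$ linear measurements $Ax$. Most of its guarantees assume the restricted
isometry property (RIP) of \cite{CT05}, which requires $A$ to nearly preserve
the length of every sparse vector. When the coordinates are divided into
groups, of which only a few are active, the appropriate hypothesis is the
block or group RIP \cite{EM09,AV17}. Ahsen and Vidyasagar \cite{AV17} derive
error bounds under this hypothesis for a general class of decomposable norms,
and show that a random matrix satisfies it with fewer rows than conventional
sparsity requires. They end by observing that the deterministic construction
of DeVore \cite{DeVore07} gains nothing from the group structure.

Deterministic constructions are indeed far behind random ones. Suppose that
$s$ groups of equal size are active, with $k$ coordinates in all. Arguments
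based on coherence need $m/k$ to be of order at least $s$. For conventional
sparsity this obstacle was first passed in \cite{BDFKK11}. The best exponent
known to us is due to K\"ummerle and Mixon \cite{KM26}, whose matrices,
tensored with an identity matrix, give $m/k=s^{1/2+o(1)}$. Iverson and Miller
\cite{IM26} compute exactly the block RIP constants of a family built from
representations of the symmetric group, but in that family $m/n\to1$.
There are also deterministic versions of sharp random matrix estimates.
Those of \cite{WLZ26} apply to a matrix model that is given in advance, and
those of \cite{OW20} to all models of a fixed size. Here there are
exponentially many supports, so that treating them individually takes time
polynomial in $n$ only if the groups are exponentially large.

One may therefore ask whether group structure allows a deterministic matrix
to be \emph{exactly as good} as a random one, in the way that Ramanujan graphs
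are as good as random graphs. We show that it does, once the groups have
quasipolynomial size. The construction has three parts.
\begin{enumerate}
\item We build a linear map that turns any long list of symmetric matrices
into a list of bounded length, while nearly preserving the sum of their
squares. It is obtained by superposing many pseudorandom maps. An incidence
theorem shows that very few of them fail on any given list, and an uncertainty
principle prevents any vector from concentrating on those that do.
\item From this map we build a thin layer of measurements that acts, to first
order, as a random layer would, whatever the support and the preceding layers.
\item We stack the layers, and follow both ends of the spectrum by a barrier
argument. Only the first-order behavior of a layer enters, and so the
unspecified constants of the first two parts disappear in the limit.
\end{enumerate}

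Several of the ideas are borrowed. Uncertainty principles were combined with
extractors in \cite{Indyk07,FHS13}, and incidence theorems were used to
condense randomness in \cite{Zuckerman07}. Lemma \ref{lem:worst} uses the
passage from Cayley graphs to quantum expanders \cite{Harrow08}, together with
a Cauchy--Schwarz argument familiar from operator space theory
\cite{Pisier14}. Lemma \ref{lem:moment} follows the moment comparisons of
\cite{HT99,Buchholz01}. The barrier method is due to \cite{BSS12}, and was
applied to random matrices in \cite{SV13,CT18}.

\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$. For a matrix, $\nm{\cdot}$ is the operator norm,
$\nm{\cdot}_F$ is the Frobenius norm, and $\tau$ is the trace divided by the
order. The notation $X=Y\pm t$ means $\nm{X-Y}\le t$. Tensor factors are
reordered without comment. The symbol $\qp(n)$ stands for a quantity bounded
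by $\exp((\log 3n)^C)$ for a constant $C$. A bounded number of compositions of
such bounds is again such a bound.

Let $\{G_1,\dots,G_g\}$ be a partition of $[n]$ with
$l_{\min}\le|G_i|\le k\le n$, and let $s_{\max}=\lfloor k/l_{\min}\rfloor$.
The following notions are those of \cite{AV17}.

\begin{definition}
A vector is \textbf{group $k$-sparse} if its support lies in a union of groups
of total cardinality at most $k$. A matrix $A$ satisfies \textbf{GRIP} of
order $k$ with constant $\delta$ if
$(1-\delta)\nm{x}_2^2\le\nm{Ax}_2^2\le(1+\delta)\nm{x}_2^2$
for all such vectors $x$.
\end{definition}

Our basic tool is the following.

\begin{definition}\label{def:comp}
An \textbf{$(N,L,D,\eta)$-compressor of size $d$} is an $L\times N$ block
matrix $\bB=[B_{lr}]$, with real symmetric blocks of order $d$, such that
\begin{equation}\label{eq:tight}
(L/N)\,\bB\bB^T=I\pm\eta,
\end{equation}
and such that, for all symmetric matrices $a_1,\dots,a_N$ of a common order at
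most $D$,
\begin{equation}\label{eq:sos}
\sum_{l=1}^L\Bigl(\sum_{r=1}^N a_r\otimes B_{lr}\Bigr)^2
=\sum_{r=1}^N a_r^2\otimes I\ \pm\ \eta\Nm{\sum_{r=1}^N a_r^2}.
\end{equation}
\end{definition}

Suppose instead that the $a_r$ are rectangular, with at most $D$ rows and
columns in total, and let $Y_l=\sum_r a_r\otimes B_{lr}$. Applying
\eqref{eq:sos} to the matrices
$\left[\begin{smallmatrix}0&a_r\\a_r^T&0\end{smallmatrix}\right]$ gives
\begin{equation}\label{eq:rect}
\sum_l Y_l^TY_l=\sum_r a_r^Ta_r\otimes I\pm\eta K,\qquad
\sum_l Y_lY_l^T=\sum_r a_ra_r^T\otimes I\pm\eta K,
\end{equation}
where $K=\max\{\nm{\sum_r a_r^Ta_r},\nm{\sum_r a_ra_r^T}\}$.

Compressors can be composed. If $\bB$ is as above and $\bB'$ is an
$(L,L',Dd,\eta')$-compressor of size $d'$, then the blocks
$\sum_l B_{lr}\otimes B'_{l'l}$ form an
$(N,L',D,(1+\eta)(1+\eta')-1)$-compressor of size $dd'$. Indeed,
\eqref{eq:sos} follows by applying $\bB'$ to the matrices $Y_l$, and
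\eqref{eq:tight} holds because the new block matrix is the product of
$\bB'\otimes I_d$ and $\bB\otimes I_{d'}$.

We use the following known facts.

\begin{description}
\item[(F1)] \emph{Limited independence.} If $|\mathcal F|$ is a power of two,
there are $J$ uniform $\mathcal F$-valued random variables, any $t$ of them
independent, on a sample space whose cardinality is a power of two not
exceeding $(2J|\mathcal F|)^t$. They are obtained by evaluating a random
polynomial of degree less than $t$ over a field of characteristic two.

\item[(F2)] \emph{Incidences} \cite[Theorem 3]{SdZ17}. If $p$ is prime and
$J\le p^{4/3}$, then $J$ points and $J$ lines in $\F_p^2$ have
$O(J^{22/15})$ incidences.

\item[(F3)] \emph{Ramanujan graphs} \cite{LPS88}. Let $p_1\ne p_2$ be primes
congruent to $1$ modulo $4$, with $p_2>2\sqrt{p_1}$. There is an explicit set
of $p_1+1$ elements of $\mathrm{PGL}_2(\F_{p_2})$, closed under inversion,
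whose sum has norm at most $2\sqrt{p_1}$ in every orthogonal representation
that has no nonzero $\mathrm{PSL}_2(\F_{p_2})$-invariant vector.

\item[(F4)] \emph{Unbiased bases.} The space $\R^{4^e}$ has $2^e$ orthonormal
bases such that vectors from different bases have inner product $\pm2^{-e}$.
The basis indexed by $\alpha\in\F_{2^e}$ consists of the functions
$(x,y)\mapsto2^{-e}(-1)^{\mathrm{Tr}(\alpha xy+ax+by)}$ on $\F_{2^e}^2$,
where $a,b\in\F_{2^e}$.

\item[(F5)] \emph{Decoupling} \cite[Theorem 8.11]{FR13}. For independent
random signs $\epsilon_i,\epsilon'_j$, vectors $x_{ij}$, and a convex function
$f$, we have $\E f(\sum_{i\ne j}\epsilon_i\epsilon_jx_{ij})\le
\E f(4\sum_{i,j}\epsilon_i\epsilon'_jx_{ij})$.
\end{description}

A \emph{Wigner matrix} of order $\nu$ will mean a symmetric matrix $W$ with
zero diagonal whose entries above the diagonal are independent and uniform on
$\{\pm(\nu-1)^{-1/2}\}$. Thus $\E W^2=I$. We also use the Golden--Thompson
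inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X,Y$.

\section{Problem Formulation}\label{sec:prob}

Fix an oversampling ratio $\beta>1$. Suppose $A$ has $m=\beta k$ rows and
independent Gaussian entries of variance $1/m$. As $k\to\infty$, the extreme
singular values of any one submatrix with $k$ columns converge to
$1\pm\beta^{-1/2}$ \cite{BY93}. The best that can be asked of a Gaussian
matrix is therefore that, for a small tolerance $\eps$,
\begin{equation}\label{eq:MP}
\Bigl(1-\frac1{\sqrt\beta}-\eps\Bigr)\nm{x}_2\le\nm{Ax}_2
\le\Bigl(1+\frac1{\sqrt\beta}+\eps\Bigr)\nm{x}_2 .
\end{equation}
The problem is to achieve \eqref{eq:MP} for all group $k$-sparse $x$ without
randomness. More precisely, for fixed $\beta$ and $\eps$, we seek a
deterministic algorithm that receives $k$ and the partition, and prints $A$
in time polynomial in $n$.

The entries of the matrices below are obtained from rational numbers by
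arithmetic operations and square roots. At the end they can be rounded to
rationals, with an error in operator norm that is absorbed into $\eps$.

\section{Main Results}\label{sec:main}

We state the two main theorems and their corollaries together, and then
discuss them.

\begin{theorem}\label{thm:group}
For every $\beta>1$ and $\eps>0$ there is a constant $C$ with the following
property. Whenever
\begin{equation}\label{eq:size}
l_{\min}\ge\exp\Bigl(\bigl[\log(3s_{\max}\log 3g)\bigr]^C\Bigr),
\end{equation}
one can construct, deterministically and in time polynomial in $n$, a matrix
$A\in\R^{m\times n}$ with $m\le\beta k$ that satisfies \eqref{eq:MP} for every
group $k$-sparse $x$.
\end{theorem}

Theorem \ref{thm:group} is deduced from a statement about the low-rank RIP of
\cite{RFP10}. We identify $\R^g\otimes\R^d$ with the space of $g\times d$
matrices.

\begin{theorem}\label{thm:rank}
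For every $\beta>1$ and $\eps>0$ there is a constant $C$ with the following
property. Whenever $1\le s\le g$ and $d\ge\exp((\log3g)^C)$, one can
construct, deterministically and in time polynomial in $d$, a matrix $A$ with
at most $\beta sd$ rows that satisfies \eqref{eq:MP} for every
$x\in\R^g\otimes\R^d$ of rank at most $s$.
\end{theorem}

\begin{corollary}\label{cor:grip}
\textbf{(GRIP)}
Let $\beta>1$ and $\delta>2\sqrt\beta/(1+\beta)$. Under \eqref{eq:size}, with
$C=C(\beta,\delta)$, a matrix with at most $\beta k$ rows that satisfies GRIP
of order $k$ with constant $\delta$ can be constructed in deterministic
polynomial time. In particular, $4k/\delta^2$ rows suffice for every fixed
$\delta\in(0,1)$.
\end{corollary}

\begin{corollary}\label{cor:gl}
\textbf{(Group LASSO)}
Suppose all groups have size $d$, that $k=sd\le n/2$, and that \eqref{eq:size}
holds with a suitable absolute constant $C$. One can construct in
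deterministic polynomial time a matrix $A$ with at most $44k$ rows such that
the following holds for all $x\in\R^n$. If $\nm{y-Ax}_2\le\zeta$, and $\hat x$
minimizes $\nm{z}_{\rm GL}=\sum_i\nm{z_{G_i}}_2$ subject to
$\nm{y-Az}_2\le\zeta$, then
\[
\nm{\hat x-x}_2\le\frac{D_1}{\sqrt s}\,
\min\{\nm{x-z}_{\rm GL}:z\text{ is group $k$-sparse}\}+D_2\zeta,
\]
where $D_1,D_2$ are absolute constants.
\end{corollary}

Some comments on these results are in order.
\begin{enumerate}
\item The ratio $m/k$ does not depend on the number of groups, active or not,
and it may be as close to one as desired. Since $2\sqrt\beta/(1+\beta)<1$, any
fixed ratio $\beta>1$ gives a nontrivial GRIP constant.
\item Section \ref{sec:sample} shows that the constant $2\sqrt\beta/(1+\beta)$
cannot be beaten by any tight frame when the active groups are numerous but
form a vanishing fraction of all groups. For arbitrary matrices we prove a
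weaker bound, which shows that $4k/\delta^2$ is optimal up to a factor that
tends to $4$ as $\delta\to0$.
\item With $s=1$, Theorem \ref{thm:rank} gives a $g$-dimensional space of
$\lfloor\beta d\rfloor\times d$ matrices, with $d=\qp(g)$, in which every
nonzero element is essentially as well conditioned as a Gaussian matrix.
\item The constant $C$ produced by the proof is enormous. The results
determine what is possible in polynomial time, and do not provide matrices of
practical size. They say nothing about conventional sparsity, where
$l_{\min}=1$.
\end{enumerate}

\section{Proofs of Main Results}\label{sec:proofs}

Lemmas \ref{lem:worst} through \ref{lem:iterate} construct compressors.
Lemmas \ref{lem:flat} and \ref{lem:layer} construct one layer of measurements,
and Lemma \ref{lem:barrier} analyzes a stack of layers. Throughout,
``construct'' refers to a deterministic algorithm.

\begin{lemma}\label{lem:worst}
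For $N\ge7$ and $D\ge1$, one can construct in time polynomial in $ND$
symmetric orthogonal matrices $U_1,\dots,U_N$, of order at most $36ND$, with
the following property. If $c_{rr'}$ are square matrices of order at most $D$
such that $\sum c_{rr'}c_{rr'}^T\preceq\mu^2I$ and
$\sum c_{rr'}^Tc_{rr'}\preceq\mu^2I$, then
\[
\Nm{\sum_{r,r'\in[N]}c_{rr'}\otimes U_rU_{r'}}\le3\mu\sqrt N .
\]
\end{lemma}

\begin{pf}
By Bertrand's postulate for primes congruent to $1$ modulo $4$, there are such
primes $p_1\in[N,2N]$ and $p_2\in[9ND,18ND]$. Let $O_1,\dots,O_{p_1+1}$ be the
matrices, of order $p_2$, by which the elements in (F3) act on the functions
of zero sum on the projective line. Since $\mathrm{PSL}_2$ acts doubly
transitively on that line, only scalar matrices commute with its action on
these functions. By (F3), the self-adjoint map
$\Psi(S)=\sum_rO_rSO_r^T$ therefore has norm at most $2\sqrt{p_1}$ on
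traceless matrices. Also $\Psi(I)=(p_1+1)I$.

Put $U_r=\left[\begin{smallmatrix}0&O_r\\O_r^T&0\end{smallmatrix}\right]$.
Then $U_rU_{r'}$ is block diagonal, and it is enough to treat
$V_{rr'}=O_rO_{r'}^T$ and $V_{rr'}=O_r^TO_{r'}$ separately. Write two unit
vectors as matrices $X,Y$ with $p_2$ columns. The singular value decomposition
gives $X=X_0X_1$, where $X_0=(XX^T)^{1/4}$ and $S_X:=X_1^TX_1=(X^TX)^{1/2}$.
Factor $Y$ in the same way. The bilinear form to be bounded is
\[
\sum_{r,r'}\tr(X^Tc_{rr'}YV_{rr'}^T)
=\sum_{r,r'}\langle X_0c_{rr'}Y_0,\ X_1V_{rr'}Y_1^T\rangle .
\]
Since $\tr X_0^4=\tr Y_0^4=1$, the Cauchy--Schwarz inequality gives
\[
\sum\nm{X_0c_{rr'}Y_0}_F^2=\sum\langle X_0^2c_{rr'},c_{rr'}Y_0^2\rangle
\le\mu^2 .
\]
The matrices $S_X,S_Y$ have Frobenius norm one and trace at most $\sqrt D$.
Extending the sum to all $r,r'\le p_1+1$, we obtain
\[
\sum\nm{X_1V_{rr'}Y_1^T}_F^2\le\langle S_X,\Psi^2(S_Y)\rangle
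\le4p_1+(p_1+1)^2D/p_2\le9N .
\]
Another application of the Cauchy--Schwarz inequality finishes the proof.
\end{pf}

\begin{lemma}\label{lem:moment}
Let $u$ be even, $\nu>u$, and $P\le Q$. Let $\bM$ be a $P\times Q$ block matrix
with blocks $M_{xy}=\sum_va_{xyv}\otimes W_{xyv}$, where the $W_{xyv}$ are
independent Wigner matrices of order $\nu$. Suppose the matrices $a_{xyv}$
have a common shape, with at most $D$ rows, and that
$\sum_va_{xyv}a_{xyv}^T\preceq I$ and $\sum_va_{xyv}^Ta_{xyv}\preceq I$ for
all $x,y$. Then, for an absolute constant $C_0$,
\[
\E\tr(\bM\bM^T-\E\bM\bM^T)^u\le DP\nu\,\bigl(C_0\sqrt{PQ}\bigr)^u .
\]
\end{lemma}

\begin{pf}
Write each Wigner matrix as a sum of independent signs times fixed matrices
$\Gamma$ with nonnegative entries. Apply (F5), and then replace the signs by
standard Gaussian variables using Jensen's inequality. This bounds the left
side by $(2\pi)^u\,\E\tr(GG'^TG'G^T)^{u/2}$, where $G,G'$ are independent
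Gaussian versions of $\bM$.

Expand this trace in the block indices and apply Wick's formula. Each choice
of block indices and of a compatible pairing contributes a product of two
factors. One is a sum of traces of words in the matrices $\Gamma$, and is
nonnegative. The other is the trace of a sum of words in the $a_{xyv}$ and
their transposes, with one summation index $v$ for each pair.

The latter sum is a contraction. To see this, give each pair an auxiliary
space with orthonormal basis $(e_v)$. Reading the word from the right, replace
the first letter $a_v$ of the pair by $\sum_va_v\otimes e_v$, and its second
letter $a'_v$ by $\sum_va'_v\otimes e_v^T$. Let both act as the identity on
the other auxiliary spaces. These operators are contractions by hypothesis,
and their product is the sum in question.

It follows that the expectation is at most $D$ times its value in the case
where each block of $G$ is a single Gaussian Wigner matrix. In that case,
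adding independent Gaussian diagonals to the blocks only increases the
expectation, and allows us to write $G=(H_1+H_2)/\sqrt{2(\nu-1)}$. Here $H_1$
is a standard Gaussian $P\nu\times Q\nu$ matrix, and $H_2$ is obtained from it
by transposing each block. Decompose $G'$ likewise. Given $H'_j$, the norm of
$H_iH_j'^T$ is at most $\nm{H'_j}$ times the norm of a standard Gaussian
matrix of order $P\nu$. A standard Gaussian $a\times b$ matrix $H$ satisfies
$(\E\nm{H}^u)^{1/u}=O(\sqrt a+\sqrt b+\sqrt u)$. Hence
$(\E\nm{GG'^T}^u)^{1/u}=O(\sqrt{PQ})$. Since $GG'^T$ has order $P\nu$, the
lemma follows.
\end{pf}

The next lemma is the central step. We fix $\kappa=10^{-5}$, and make no
attempt to optimize exponents.

\begin{lemma}\label{lem:step}
If $N$ exceeds an absolute constant and $D\ge N$, one can construct in time
$\exp(O(\log^3D))$ an $(N,L,D,N^{-\kappa})$-compressor of size $D^{O(1)}$,
with $L\le N^{1-\kappa}$.
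\end{lemma}

\begin{pf}
\emph{Step 1: The construction.} Put
\[
T=\lfloor N^{1/10000}\rfloor,\quad c=T^6,\quad q=T^{12},\quad
L_0=\lceil N/T^{20}\rceil,\quad L=cqL_0\le2N/T^2,\quad\mu=T/\sqrt{L_0}.
\]
Let $u$ be the least even integer with $N^u\ge D^{100000}$. Put $u'=10^5u$
and $\nu=u'+1$, and note that $\nu\le D$. Choose a prime
$p\in[N^{u/2},2N^{u/2}]$, so that $N\le D\le p^{0.00002}$.

Choose a subset $\Omega\subseteq\mathrm{SL}_2(\F_p)$ whose cardinality is a
power of four and at least $p^3/8$. By (F4), take $c$ unbiased bases
$(f_{i\omega})_{\omega\in\Omega}$ of $\R^\Omega$, indexed by $i\in[c]$. For
$j\in[q]$, let $v_j=(1,j)^T\in\F_p^2$. Take $U_1,\dots,U_N$ from Lemma
\ref{lem:worst}, with $D^2$ in place of $D$.

For each $(i,j,v)\in[c]\times[q]\times\F_p^2$ we shall select an array
$(W^{ijv}_{lr})_{l\in[L_0],r\in[N]}$ of realizations of Wigner matrices of
order $\nu$. The compressor is then
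\begin{equation}\label{eq:B}
B_{(i,j,l),r}=L^{-1/2}\,U_r\otimes M_{(i,j,l),r},\qquad
M_{(i,j,l),r}=\sum_{\omega\in\Omega}
W^{i,j,\omega v_j}_{lr}\otimes f_{i\omega}f_{i\omega}^T .
\end{equation}
Its blocks are symmetric and have order $D^{O(1)}$.

\smallskip
\emph{Step 2: Selecting the arrays.} For each array, define
\[
E_{rr'}=\frac1{L_0}\sum_lW_{lr}W_{lr'}-\delta_{rr'}I .
\]
For a word $w=(r_1,\dots,r_u)\in[N]^u$, let
$E_w=E_{r_1r_2}E_{r_3r_4}\cdots E_{r_{u-1}r_u}$. Let $X$ be the Gram matrix
$[\langle E_w,E_{w'}\rangle]$, which has order $N^u$. Let $\bar X$ be its
expectation for an array of independent Wigner matrices, and put
\[
S=p^2\bar X+N^u\nu\mu^uI,\qquad\lambda=\lceil p^{0.003}\rceil .
\]
We require the following, for all values of the indices.
\begin{description}
\item[(C1)] $\nm{E^{ijv}_{rr'}}\le\mu$, and
$\nm{q^{-1}\sum_jE^{i,j,\omega v_j}_{rr'}}\le\mu/\sqrt q$.
\item[(C2)] The block matrix $\bM=[M_{(i,j,l),r}]$ satisfies
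$N^{-1}\bM\bM^T=I\pm T^{-1/2}$.
\item[(C3)] $\sum_vX^{ijv}\preceq\lambda S$.
\end{description}
Using (F1), let $\mathcal F$ be a sample space of arrays in which the signs
are $2u'$-wise independent. Draw the arrays from $\mathcal F$ in a $2u'$-wise
independent manner. The moments of order at most $u'$ in Lemma
\ref{lem:moment} then have the same values as under full independence.

Apply that lemma with exponent $u'$, with $P\le2$, and with $Q=L_0$ or
$qL_0$. By Markov's inequality, each inequality in (C1) fails with probability
at most $2\nu(2C_0/T)^{u'}\le N^{-8u}$. There are at most $N^{2u}$ of them.

For (C2), take $P=L$ and $Q=N$. The coefficient of $W^{ijv}_{lr}$ in
\eqref{eq:B} is the projection
$\sum_{\omega:\,\omega v_j=v}f_{i\omega}f_{i\omega}^T$. These projections sum
over $v$ to the identity, so $\E\bM\bM^T=NI$ and the lemma applies. Thus (C2)
fails with probability at most
$|\Omega|L\nu\,(2C_0/\sqrt T)^{u'}\le N^{-2u}$.

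For (C3), fix $i,j$. Let $\hat X_v=S^{-1/2}X^{ijv}S^{-1/2}$ if
$\nm{E^{ijv}_{rr'}}\le\mu$ for all $r,r'$, and let $\hat X_v=0$ otherwise.
In the first case $\tr X^{ijv}\le N^u\nu\mu^u$. Therefore
$0\preceq\hat X_v\preceq I$ and $\E\hat X_v\preceq p^{-2}I$, whence
$\E e^{\hat X_v}\preceq(1+2p^{-2})I$. If the arrays were drawn independently
from $\mathcal F$, repeated use of the Golden--Thompson inequality, as in
\cite{AW02}, would give $\E\tr\exp(\sum_v\hat X_v)\le e^2N^u$, and hence
\[
\E\tr\Bigl(\sum_v\hat X_v\Bigr)^{1000}\le1000!\,e^2p^2 .
\]
Each term of this moment involves at most $1000$ arrays, so the bound holds
for our distribution as well. The probability that (C1) holds and (C3) fails
is consequently $O(cq\,p^2\lambda^{-1000})=O(N/p)$.

So some point of the sample space satisfies (C1)--(C3). The sample space has
$D^{O(u^2)}$ points, and $u=O(\log D)$. The matrix $\bar X$ is computed by
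averaging over $\mathcal F$, and each condition is a semidefiniteness test on
rational matrices of order $D^{O(1)}$. An exhaustive search therefore finds
suitable arrays within the stated time. Since $U_r^2=I$, condition (C2) gives
\eqref{eq:tight} with $\eta=T^{-1/2}$.

\smallskip
\emph{Step 3: Few arrays fail.} To prove \eqref{eq:sos}, fix symmetric $a_r$
with $\sum a_r^2\preceq I$. The matrices $b_r=a_r\otimes U_r$ have order at
most $D^5$, and $\sum b_r^2=\sum a_r^2\otimes I$. Define
\[
Z^{ijv}=\sum_{r,r'}b_rb_{r'}\otimes E^{ijv}_{rr'},\qquad
Z^i(\omega)=\frac1q\sum_jZ^{i,j,\omega v_j}.
\]
By \eqref{eq:B}, the error in \eqref{eq:sos} is exactly
\begin{equation}\label{eq:err}
\frac1c\sum_{i\in[c]}\sum_{\omega\in\Omega}
Z^i(\omega)\otimes f_{i\omega}f_{i\omega}^T .
\end{equation}
Apply Lemma \ref{lem:worst} with $c_{rr'}=a_ra_{r'}\otimes E_{rr'}$, and also
with $E_{rr'}$ replaced by its average over $j$. Because
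$\sum a_ra_{r'}^2a_r\preceq I$, condition (C1) gives
\begin{equation}\label{eq:crude}
\nm{Z^{ijv}}\le3\mu\sqrt N\le3T^{11},\qquad\nm{Z^i(\omega)}\le3T^5 .
\end{equation}

Let $b_w=b_{r_1}\cdots b_{r_u}$, and let $K=[\langle b_w,b_{w'}\rangle]$.
Then $K\succeq0$ and $\tr K\le D^5$. For any array we have
$Z^{u/2}=\sum_wb_w\otimes E_w$, so that $\tr Z^u=\tr(KX)$. Lemma
\ref{lem:moment}, with $P=1$ and $Q=L_0$, shows that
$\tr(K\bar X)\le D^5\nu\mu^u$. It now follows from (C3) that
\[
\sum_v\tr(Z^{ijv})^u\le\lambda\tr(KS)\le2\lambda p^2D^6\mu^u .
\]
Let $\mathcal B_{ij}=\{v\ne0:\nm{Z^{ijv}}>1/T\}$. Since
$T\mu\le T^{12}/\sqrt N$, we have $(T\mu)^u\le2p^{0.0024-1}$. Therefore
\begin{equation}\label{eq:bad}
|\mathcal B_{ij}|\le4\lambda D^6p^{1.0024}\le p^{1.01}.
\end{equation}

\smallskip
\emph{Step 4: Two arrays rarely fail together.} Let $\Omega_i$ be the set of
$\omega\in\Omega$ such that $\omega v_j\in\mathcal B_{ij}$ for at least two
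values of $j$. For $j\ne j'$, the pair $(x,y)=(\omega v_j,\omega v_{j'})$
determines $\omega$, and satisfies $\det(x,y)=j'-j\ne0$. For fixed $x\ne0$,
this equation confines $y$ to a line, and different $x$ give different lines.
By (F2) and \eqref{eq:bad},
\[
|\Omega_i|=O\bigl(q^2p^{1.01\cdot22/15}\bigr)\le p^{1.49}.
\]
What matters is that this is much smaller than $\sqrt{|\Omega|}$. By
Gershgorin's theorem, the Gram matrix of the vectors $f_{i\omega}$, with
$i\in[c]$ and $\omega\in\Omega_i$, has norm at most
$1+cp^{1.49}/\sqrt{|\Omega|}\le2$. Equivalently,
\[
\sum_i\sum_{\omega\in\Omega_i}f_{i\omega}f_{i\omega}^T\preceq2I .
\]
By \eqref{eq:crude}, the terms of \eqref{eq:err} with $\omega\in\Omega_i$ have
a sum of norm at most $6T^5/c=6/T$. If $\omega\notin\Omega_i$, then
$\nm{Z^i(\omega)}\le1/T+3T^{11}/q=4/T$. Hence \eqref{eq:err} has norm at most
$10/T$. Finally, $10/T\le T^{-1/2}\le N^{-\kappa}$ and $L\le N^{1-\kappa}$.
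\end{pf}

From here on, $R$ denotes a power of two exceeding an absolute constant, and
$\eta_R=4R^{-\kappa}$.

\begin{lemma}\label{lem:iterate}
For every $N$, one can construct in time $\qp(N)$ an
$(N,L,N,\eta_R)$-compressor of size $\qp(N)$, with $L\le R$.
\end{lemma}

\begin{pf}
If $N\le R$, take the identity matrix. Otherwise start from $N_0=D_0=N$.
While $N_t>R$, apply Lemma \ref{lem:step} to $(N_t,D_t)$. Let $N_{t+1}$ be the
resulting value of $L$, and let $D_{t+1}$ be $D_t$ times the resulting size.
There are $O(\log\log N)$ steps, and $\log D_{t+1}=O(\log D_t)$. So all sizes
and running times are $\qp(N)$. The errors $N_t^{-\kappa}$ at least double at
each step, and hence sum to at most $2R^{-\kappa}$. The composition of these
compressors has error at most $\exp(2R^{-\kappa})-1\le\eta_R$.
\end{pf}

Call an integer \emph{$R$-large} if it is a multiple of $R^9R!$ and exceeds a
sufficiently large function of $R$. In the next three lemmas $n$ denotes such
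an integer, and the constants in $\qp$ may depend on $R$.

\begin{lemma}\label{lem:flat}
If $n$ is $R$-large, one can construct in time $\qp(n)$ an integer $d=\qp(n)$
and a map $E:\R^n\otimes\R^d\to\R^{nd/R^7}$ such that $EE^T=I\pm2\eta_R$, and
\[
\nm{Ex}_2^2=(1\pm3\eta_R)R^{-7}\nm{x}_2^2
\quad\text{whenever }x\in V\otimes\R^d,\ V\subseteq\R^n,\ \dim V\le n/R^8 .
\]
\end{lemma}

\begin{pf}
Take the compressor of Lemma \ref{lem:iterate} for $N=n^{13}$. Let $d$ be its
size, and let $\bB_r\in\R^{Ld\times d}$ be its $r$-th block column. Taking
scalars in \eqref{eq:sos} shows that $\nm{\bB_r}^2\le2$. Put $J=LR^7$ and
$\nu=n/J$. With Wigner matrices $W_{rj}$ of order $\nu$, define
\[
C_r=N^{-1/2}[\,W_{r1}\ \cdots\ W_{rJ}\,]\in\R^{\nu\times n},\qquad
E=R^{-7/2}\sum_rC_r\otimes\bB_r .
\]
By \eqref{eq:tight}, $\E EE^T=(L/N)\,I\otimes\bB\bB^T=I\pm\eta_R$.

Let $u$ be the least even integer with $2^u\ge4Ld\nu$. Then $u<\nu$, because
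$d=\qp(n)$. Apply Lemma \ref{lem:moment} with $P=1$, $Q=J$ and coefficients
$\bB_r/\sqrt{2N}$. With probability at least $3/4$,
\[
\nm{EE^T-\E EE^T}\le4C_0\sqrt J/R^7\le\eta_R .
\]
By Chebyshev's inequality, with probability at least $1-1/n$, every entry of
$\sum_rC_r\otimes C_r$ is within $n^{-4}$ of its mean. Both estimates use only
$2u$-wise independence of the signs. By (F1), a search taking time $\qp(n)$
finds signs for which both hold. This proves the first assertion.

Now let the columns of $Q$ form an orthonormal basis of $V$, and let
$a_r=C_rQ$. Note that $\dim V\le\nu$. We have $\E\sum_rC_r^TC_r=I$. Moreover,
for symmetric $Z$,
\[
\E WZW=\bigl((\tr Z)I+Z-2\diag Z\bigr)/(\nu-1),
\]
so that $0\preceq\E\sum_rC_rQQ^TC_r^T\preceq(\nu+J)(\nu-1)^{-1}I$. The
entrywise estimate therefore gives, for every such $Q$,
\[
\sum_ra_r^Ta_r=I\pm1/n,\qquad\Nm{\sum_ra_ra_r^T}\le2 .
\]
The second assertion now follows from the first identity in \eqref{eq:rect}.
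\end{pf}

\begin{lemma}\label{lem:layer}
If $n$ is $R$-large, one can construct in time $\qp(n)$ an integer $d=\qp(n)$
and a map $F:\R^n\otimes\R^d\to\R^{nd/R^6}$ with the following two properties.
\begin{enumerate}
\item[(a)] $F(Z\otimes I)F^T=\tau(Z)I\pm5\eta_R\nm{Z}$ for every positive
semidefinite $Z$ of order $n$.
\item[(b)] $\nm{Fx}_2^2=(1\pm5\eta_R)R^{-6}\nm{x}_2^2$ whenever
$x\in V\otimes\R^d$ and $\dim V\le n/R^9$.
\end{enumerate}
\end{lemma}

\begin{pf}
Apply the compressor of Lemma \ref{lem:iterate}, of size $d_0$ say, to the
$n^2$ matrices $a_{(b,i)}=e_be_i^T/\sqrt n$. Append zeros to the resulting
list $(Y_l)$ so that it has length $R$. Using \eqref{eq:rect} for the matrices
$a_r$ and for the matrices $Z^{1/2}a_r$, we obtain
\[
\sum_lY_lY_l^T=I\pm\eta_R,\qquad
\sum_lY_l^T(Z\otimes I)Y_l=\tau(Z)I\pm\eta_R\nm{Z}.
\]
Index the list by the group $\F_2^{\log_2R}$. For each of the $R^2$ pairs
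$j=(\chi,l')$ consisting of a character and a group element, put
\[
K_j=\sum_l\chi(l)\,Y_{l+l'}\otimes e_l\ :\ \R^{nd_0}\to\R^n\otimes\R^{d_0R}.
\]
By the orthogonality of characters,
\begin{equation}\label{eq:K}
\frac1R\sum_jK_jK_j^T=I\pm\eta_R,\qquad
K_j^T(Z\otimes I)K_j=\tau(Z)I\pm\eta_R\nm{Z}.
\end{equation}

Number these pairs $j=1,\dots,R^2$. Successively, let $E_j$ and $d_j$ be given
by Lemma \ref{lem:flat} in dimension $n_j=nd_0\cdots d_{j-1}$. Put
$d=Rd_0\cdots d_{R^2}$. Extend every map by the identity on the remaining
tensor factors, and let $F$ be the vertical stack of the maps $E_jK_j^T$. It
has $R^2\cdot(nd/R)/R^7=nd/R^6$ rows.

The diagonal blocks of $F(Z\otimes I)F^T$ equal $\tau(Z)I\pm4\eta_R\nm{Z}$, by
\eqref{eq:K} and Lemma \ref{lem:flat}. Suppose $j>j'$. The map
$K_j^T(Z\otimes I)K_{j'}E_{j'}^T$ acts as the identity on the factors
$\R^{d_j},\R^{d_{j+1}},\dots$. Its range is the tensor product of these factors
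with a subspace of $\R^{n_j}$ of dimension at most $n_j/R^7$. Split that
subspace into $R$ orthogonal pieces of dimension at most $n_j/R^8$. Lemma
\ref{lem:flat} and the Cauchy--Schwarz inequality show that $E_j$ has norm at
most $\sqrt2R^{-3}$ on this range. Each off-diagonal block thus has norm at
most $2R^{-3}\nm{Z}$. Together they contribute at most $2\nm{Z}/R$, which
proves (a).

If $x$ is as in (b), then $K_j^Tx$ lies in the tensor product of the remaining
factors with a subspace of $\R^{nd_0}$ of dimension at most
$d_0R\dim V\le nd_0/R^8$. Therefore
$\nm{Fx}_2^2=(1\pm3\eta_R)R^{-7}\sum_j\nm{K_j^Tx}_2^2$, and (b) follows from
\eqref{eq:K}.
\end{pf}

We now stack such layers. The essential point in the next lemma is that the
bound holds for every eigenvalue, and not merely for most of them.

\begin{lemma}\label{lem:barrier}
Fix $\beta>1$ and $\vartheta\in(0,1]$. Put $h=R^{-6}/\vartheta$ and
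$t_*=\lfloor\beta/h\rfloor$, and let $n$ be $R$-large. For $t=1,\dots,t_*$, let
$F_t$ and $d_t$ be given by Lemma \ref{lem:layer} in dimension
$nd_1\cdots d_{t-1}$. Extend each $F_t$ by the identity on the later factors,
and let $\mathbf F$ be the vertical stack of the maps $\vartheta^{-1/2}F_t$.
Then, for every subspace $V\subseteq\R^n$ of dimension $\vartheta n$, and every
unit vector $x\in V\otimes\R^{d_1\cdots d_{t_*}}$,
\[
(\sqrt\beta-1)^2-o(1)\le\nm{\mathbf Fx}_2^2\le(\sqrt\beta+1)^2+o(1).
\]
Here $o(1)\to0$ as $R\to\infty$, uniformly in $n$, $V$ and $x$.
\end{lemma}

\begin{pf}
Let $V_t=V\otimes\R^{d_1\cdots d_t}$, and let $Y_t$ be the restriction of
$\vartheta^{-1/2}F_t$ to $V_t$. Fix a sign $\sigma=\pm1$, and define symmetric
operators on these spaces by
\[
M_0=0,\qquad M_{t+1}=M_t\otimes I+\sigma Y_{t+1}^TY_{t+1}.
\]
Fix $\phi>0$ with $\sigma\phi<1$, and a tolerance $\eps>0$. Put
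\[
v'=\frac{\sigma}{1-\sigma\phi}+\frac\eps2,\qquad v=v'+\frac\eps2,\qquad
u_t=\frac1\phi+thv .
\]
We shall prove that, for large $R$,
\begin{equation}\label{eq:edge}
M_t\preceq(u_t+3\eps)I\qquad(0\le t\le t_*).
\end{equation}
For $\phi=1/(\sqrt\beta+\sigma)$ we have
$1/\phi+\sigma\beta/(1-\sigma\phi)=\sigma(\sqrt\beta+\sigma)^2$. As $\eps$ is
arbitrary, the two choices of $\sigma$ then give the lemma.

In passing from $t$ to $t+1$ we write $Y=Y_{t+1}$, and identify an operator $Z$
on $V_t$ with $Z\otimes I$. Put $\gamma=5\eta_R/\vartheta$ and
$\xi=\gamma^{1/3}$, and note that $h\le\gamma$. For $Z\succeq0$ on $V_t$, and
for a projection $Q$ on $V_t$, Lemma \ref{lem:layer} gives
\begin{align}
YZY^T&=\tau(Z)I\pm\gamma\nm{Z},\label{eq:a}\\
QY^TYQ&=hQ\pm\gamma h\quad\text{if }\tau(Q)\le R^{-9},\label{eq:b}\\
\tau(ZY^TY)&=(1\pm\gamma)\,h\,\tau(Z).\label{eq:c}
\end{align}
The last relation is obtained by applying part (b) to the span of each
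eigenvector of $Z$. Choose $\phi'>\phi$, independent of $R$, such that
$\sigma\phi'<1$ and $\sigma/(1-\sigma\phi')\le v'$. For both signs, the
function $z\mapsto\sigma/(1-\sigma z)$ is increasing on $[0,\phi']$.

\smallskip
\emph{Step 1: All but a small fraction of the spectrum.} We claim that there
are symmetric operators $\tilde M_t$ and numbers $\theta_t\ge0$ such that
$M_t-\tilde M_t$ has rank at most $\theta_t\dim V_t$, and
\begin{equation}\label{eq:soft}
\tilde M_t\preceq(u_t-\xi)I,\qquad
\tau\bigl((u_t-\tilde M_t)^{-1}\bigr)+\frac{\theta_t}{2\xi}\le\phi .
\end{equation}
Start with $\tilde M_0=0$ and $\theta_0=0$. Given \eqref{eq:soft}, let
$G=(u_{t+1}-\tilde M_t)^{-1}$. Then $0\preceq G\preceq(2/\xi)I$ and
$\tau(G)\le\phi+O(h/\xi^2)$, so \eqref{eq:a} gives $YGY^T\preceq\phi'I$. Hence
$M'=\tilde M_t+\sigma Y^TY$ satisfies $M'\prec u_{t+1}I$. By the Woodbury
identity,
\[
(u_{t+1}-M')^{-1}=G+\sigma GY^T(I-\sigma YGY^T)^{-1}YG\preceq G+v'GY^TYG .
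\]
Using \eqref{eq:c}, and then the convexity of $1/z$, we get
\[
\tau\bigl((u_{t+1}-M')^{-1}\bigr)\le\tau(G)+hv\,\tau(G^2)
\le\tau\bigl((u_t-\tilde M_t)^{-1}\bigr).
\]
Obtain $\tilde M_{t+1}$ from $M'$ by replacing every eigenvalue above
$u_{t+1}-\xi$ with $u_{t+1}-2\xi$. Let $\theta_{t+1}-\theta_t$ be the fraction
of eigenvalues replaced. Each replacement lowers the corresponding eigenvalue
of the resolvent by at least $1/(2\xi)$. This proves the claim. In particular,
the distribution functions of the eigenvalues of $M_t$ and $\tilde M_t$ differ
everywhere by at most $\theta_t\le2\phi\xi$.

\smallskip
\emph{Step 2: Eliminating the bulk.} Let $w\ge u_t$ and $\lambda\ge w+\eps/2$,
and let $Q$ be the spectral projection of $M_t$ for $(w,\infty)$. We claim that
\begin{equation}\label{eq:schur}
M_{t+1}-\lambda I\preceq Q(M_t-\lambda I+v'Y^TY)Q .
\end{equation}
Let $f(z)=1/(\lambda-z)$ for $z\le w$, and $f(z)=0$ for $z>w$. This function
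has total variation at most $4/\eps$. By Step 1,
$\tau(f(M_t))\le\phi+8\phi\xi/\eps$, and so $Yf(M_t)Y^T\preceq\phi'I$ by
\eqref{eq:a}. For a vector $x$, put $x_1=Qx$ and $x_2=x-x_1$. Then
$\nm{Yx_2}_2^2\le\phi'\langle x_2,(\lambda-M_t)x_2\rangle$, and therefore
\[
\langle x,(M_{t+1}-\lambda)x\rangle\le\langle x_1,(M_t-\lambda)x_1\rangle
-\frac{\nm{Yx_2}_2^2}{\phi'}+\sigma\nm{Yx_1+Yx_2}_2^2 .
\]
Maximizing over the vector $Yx_2$ bounds the sum of the last two terms by
$\sigma(1-\sigma\phi')^{-1}\nm{Yx_1}_2^2$. This proves \eqref{eq:schur}.

\smallskip
\emph{Step 3: All but an exponentially small fraction.} Put
$\alpha=\xi^{-1/2}$ and $\psi(z)=\max\{e^{\alpha z}-1,0\}$, and let
$P_t=\tau(\psi(M_t-u_t-\eps))$. Use \eqref{eq:schur} with $w=u_t$ and
$\lambda=u_{t+1}+\eps$. By Step 1 and \eqref{eq:a}, the operator $X=QY^TYQ$ has
norm $\nm{YQY^T}=O(\xi)$. Consequently
$e^{\alpha v'X}\preceq I+\alpha(v'+o(1))X$.

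The function $\psi$ is nondecreasing, vanishes at zero, and is bounded by
$e^{\alpha z}$. So \eqref{eq:schur}, the Golden--Thompson inequality on the
range of $Q$, and \eqref{eq:c} give
\begin{align*}
P_{t+1}&\le\tau\bigl(Qe^{\alpha(M_t-\lambda)}e^{\alpha v'X}\bigr)
\le(1+\alpha hv)\,\tau\bigl(Qe^{\alpha(M_t-\lambda)}\bigr)\\
&\le\tau\bigl(e^{\alpha(M_t-u_t-\eps)}\bigr)\le P_t+1 .
\end{align*}
Since $P_0=0$, we have $P_t\le t_*=O(R^6)$. The fraction of eigenvalues of
$M_t$ above $u_t+2\eps$ is thus at most $t_*/(e^{\alpha\eps}-1)$. Because
$\alpha$ grows as a positive power of $R$, this is at most $R^{-9}$ for large
$R$.

\smallskip
\emph{Step 4: Every eigenvalue.} Clearly \eqref{eq:edge} holds for $t=0$.
Assume it for $t$, and use \eqref{eq:schur} with $w=u_t+2\eps$ and
$\lambda=u_{t+1}+3\eps$. By Step 3, \eqref{eq:b} applies to $Q$. Hence
\[
M_{t+1}-\lambda I\preceq h\,(-v+v'+\gamma|v'|)\,Q\preceq0,
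\]
which completes the induction.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:rank}]
We may assume that $g\ge2$ and that $\beta$ is rational. Choose a power of two
$R'$ for which $\eta_{R'}$ is small in comparison with $\eps$. Take the
compressor of Lemma \ref{lem:iterate} for $N=sg$ and $R'$, and let $d_0$ be
its size. Let $A_0$ be the vertical stack of the matrices
\[
s^{-1/2}\sum_{b\in[s]}\sum_{i\in[g]}e_be_i^T\otimes B_{l,(b,i)},
\]
padded with zeros so as to have $R'sd_0$ rows.

Let the columns of $Q$ form an orthonormal basis of an $s$-dimensional subspace
$H\subseteq\R^g$. The matrices $a_{(b,i)}=s^{-1/2}e_be_i^TQ$ satisfy
$\sum a_r^Ta_r=\sum a_ra_r^T=I_s$. By \eqref{eq:rect},
\[
\nm{A_0x}_2^2=(1\pm\eta_{R'})\nm{x}_2^2\qquad(x\in H\otimes\R^{d_0}).
\]
In particular, $V=A_0(H\otimes\R^{d_0})$ has dimension $sd_0$, which is a
fraction $\vartheta=1/R'$ of the dimension of the target space.

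Choose $R$ so large that the error term in Lemma \ref{lem:barrier} is small in
comparison with $\eps^2$. After tensoring $A_0$ with an identity matrix of
constant order, and enlarging $d_0$ accordingly, we may assume that $R'sd_0$ is
$R$-large. Take $\mathbf F$ from Lemma \ref{lem:barrier} in this dimension, and
put
\[
A=\beta^{-1/2}\,\mathbf F\,(A_0\otimes I),\qquad d_*=d_0d_1\cdots d_{t_*}.
\]
This matrix does not depend on $H$. It has $t_*R^{-6}R'sd_*\le\beta sd_*$ rows,
and it satisfies \eqref{eq:MP} on $H\otimes\R^{d_*}$. Every element of
$\R^g\otimes\R^{d_*}$ of rank at most $s$ lies in such a subspace. Since $R$
and $t_*$ depend only on $\beta$ and $\eps$, both $d_*$ and the running time
are $\qp(g)$.

Tensoring with an identity matrix gives the same conclusion for every multiple
of $d_*$. If $\eps'>0$ and $d\ge d_*/\eps'$, then appending at most $\eps'd$
zero columns to $x$ makes its number of columns such a multiple. Carrying out
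the construction with $\beta/(1+\eps')$ and $\eps/2$ in place of $\beta$ and
$\eps$, for a sufficiently small $\eps'$, proves the theorem.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:group}]
Let $\eps'>0$ be a small constant. Put $d=\lfloor\eps'l_{\min}\rfloor$ and
$s=\lfloor(1+\eps')k/d\rfloor$, so that $s=O(s_{\max})$. Cut each group into
pieces of length $d$, padding the last piece with zeros. The group $G_i$ gives
at most $(1+\eps')|G_i|/d$ pieces. Taking the pieces as rows, we identify $x$
isometrically with a $g_1\times d$ matrix $X$, where $g_1\le gs$. If $x$ is
group $k$-sparse, then $X$ has at most $s$ nonzero rows.

The construction of \cite{DeVore07} gives a matrix $\Phi$ with $g_1$ columns
and $g_2=O((s\log(3g_1)/\eps')^2)$ rows, where $g_2\ge s$, that has RIP of
order $s$ with constant $\eps'$. Then $\Phi X$ has rank at most $s$, and
$\nm{\Phi X}_F^2=(1\pm\eps')\nm{x}_2^2$. Condition \eqref{eq:size} ensures that
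$d$ is large enough for Theorem \ref{thm:rank} to apply to $g_2\times d$
matrices, with parameters $\beta/(1+\eps')$ and $\eps'$. Apply the resulting
map to $\Phi X$. It has at most $\beta sd/(1+\eps')\le\beta k$ rows, and
\eqref{eq:MP} holds if $\eps'$ is small enough.
\end{pf}

\begin{pf}[Proof of Corollary \ref{cor:grip}]
Multiply the matrix of Theorem \ref{thm:group} by $(1+1/\beta)^{-1/2}$, and
note that
\[
\frac{(1\pm\beta^{-1/2})^2}{1+1/\beta}=1\pm\frac{2\sqrt\beta}{1+\beta}.
\]
For $\beta=4/\delta^2$ we have $2\sqrt\beta/(1+\beta)<2/\sqrt\beta=\delta$.
\end{pf}

\begin{pf}[Proof of Corollary \ref{cor:gl}]
By \cite[Theorem 2]{EM09}, the stated error bound holds whenever $A$ satisfies
GRIP of order $2k$ with a constant $\delta<\sqrt2-1$, with $D_1,D_2$ depending
only on $\delta$. Apply Corollary \ref{cor:grip} at order $2k$, with $\beta=22$
and $\delta=0.41$.
\end{pf}

\section{Bounds on the Number of Measurements}\label{sec:sample}

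In this section we ask whether fewer rows could achieve the same conditioning.
Suppose there are $g$ groups of size $d$, and that $k=sd$. Write
$A=[A_1\ \cdots\ A_g]$, and let $A_S$ consist of the blocks indexed by
$S\subseteq[g]$. The first part of the next theorem adapts the classical
leave-one-out derivation of the Marchenko--Pastur law, with Jensen's inequality
in place of concentration. The second part is a bound of Welch type.

\begin{theorem}\label{thm:lower}
Consider a sequence of such matrices with $s\to\infty$, $s/g\to0$ and
$m/k\to\beta\in(1,\infty)$. The group size $d$ may vary arbitrarily.
\begin{enumerate}
\item If $AA^T=(n/m)I$, then
\begin{align*}
\liminf\ \max_{|S|=s}\lambda_{\max}(A_S^TA_S)&\ge(1+\beta^{-1/2})^2,\\
\limsup\ \min_{|S|=s}\lambda_{\min}(A_S^TA_S)&\le(1-\beta^{-1/2})^2 .
\end{align*}
Hence no scalar multiples of these matrices satisfy GRIP of order $k$ with a
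fixed constant smaller than $2\sqrt\beta/(1+\beta)$.
\item If the matrices are arbitrary, and satisfy GRIP of order $k$ with a fixed
constant $\delta\in(0,1)$, then $\beta\ge(1-\delta)^2/\delta^2$.
\end{enumerate}
\end{theorem}

\begin{pf}
Put $\rho=k/m$. If one of the inequalities in Item 1 fails, there are constants
$z\ge\eps>0$ such that, along a subsequence, one of the following holds.
\begin{enumerate}
\item[(i)] $z<(1+\beta^{-1/2})^2$, and $A_S^TA_S\preceq(z-\eps)I$ whenever
$|S|\le s$.
\item[(ii)] $z>(1-\beta^{-1/2})^2$, and $A_S^TA_S\succeq(z+\eps)I$ whenever
$|S|\le s$.
\end{enumerate}
In both cases $H_S=(zI-A_SA_S^T)^{-1}$ has norm at most $1/\eps$.

Choose $S$ uniformly among sets of size $s$, and then $i$ uniformly in $S$.
Put $S'=S\setminus\{i\}$ and $K=A_i^TH_{S'}A_i$. The Schur complement of
$zI-A_S^TA_S$ onto block $i$ equals $z(I-K)$. Thus $K\prec I$ in case (i), and
$K\succ I$ in case (ii). The matrix $A_SA_S^T$ has the eigenvalues of
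$A_S^TA_S$ together with $m-k$ zeros. Therefore
\begin{equation}\label{eq:loo}
z\,\E\tau(H_S)=1-\rho+\rho\,\E\tau\bigl((I-K)^{-1}\bigr).
\end{equation}
Given $S'$, the mean of $A_iA_i^T$ is $((n/m)I-A_{S'}A_{S'}^T)/(g-s+1)$.
Moreover $\tr(H_{S'}A_{S'}A_{S'}^T)=O(sd)$, and $H_S-H_{S'}$ has rank at most
$d=o(m)$. It follows that
\[
y:=\E\tau(K)=\E\tau(H_S)+o(1).
\]
In case (i) we have $1/z-o(1)\le y<1$. Since $1/(1-x)$ is convex for $x<1$,
\eqref{eq:loo} gives
\[
z+o(1)\ge\frac1y+\frac\rho{1-y}\ge(1+\sqrt\rho)^2 .
\]
In case (ii) we have $y>1$. Since $1/(1-x)$ is concave for $x>1$,
\eqref{eq:loo} gives
\[
z-o(1)\le\frac1y-\frac\rho{y-1}\le(1-\sqrt\rho)^2 .
\]
Each conclusion contradicts the choice of $z$, and this proves Item 1.

For Item 2, note that
$\nm{A^TA}_F^2\ge(\tr A^TA)^2/m\ge(1-\delta)^2g^2d^2/m$, and that
$\nm{A_i^TA_i}_F^2\le4d$. Averaging over $S$ gives
\[
\delta^2\ge\E\tau\bigl((A_S^TA_S-I)^2\bigr)
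\ge\frac{s-1}{g^2d}\sum_{i\ne j}\nm{A_i^TA_j}_F^2
\ge(1-\delta)^2\frac{(s-1)d}m-\frac{4s}g .
\]
Passing to the limit completes the proof.
\end{pf}

\section{Conclusions}\label{sec:concl}

We have shown that, for groups of quasipolynomial size, a measurement matrix
can be constructed in deterministic polynomial time whose conditioning on every
group sparse support matches that of a Gaussian matrix on a single support. The
same holds for wide matrices of low rank. In the undersampled regime the
resulting GRIP constant cannot be beaten by any tight frame, and the number of
measurements has the optimal order in both $k$ and $\delta$ among all matrices.
Two questions remain open. One is whether groups of polynomial size suffice.
The other is whether the exact lower bound in Theorem \ref{thm:lower} holds
without the assumption that the rows are orthogonal and of equal length.

\end{document}
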